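# Diffusion Models Trained by Gradient Descent Release Private Samples: Optimal Rates and Efficient Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are used to produce synthetic versions of sensitive data. Known privacy guarantees for trained score networks rely on noisy training or on aggregating many networks. We show that early stopping and the sampler's own randomness can take their place. A single two-layer ReLU network is trained by plain gradient descent (GD) on $N$ records, its weights stay hidden, and $k$ samples of the reverse diffusion are released.

We first prove that this pipeline is differentially private on every data set. We then find its sharp sample budget after adding one randomized yes/no check. For positive $\beta$-smooth densities on the $d$-dimensional torus with $\beta>d/2$, the model attains the minimax rate in total variation and can release $\varepsilon^2N^{2-d/(2\beta+d)}$ samples under $(\varepsilon,\delta)$-privacy, both up to logarithms. Matching lower bounds show that the trade-off between accuracy, privacy and sample count is optimal. Finally, for $\beta>d-1/2$, slightly longer training gives a synthetic data set that is private with $\varepsilon\to0$ and whose smooth averages are asymptotically as precise as those of the real data.

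## 1 Introduction

A diffusion model learns the scores of noisy versions of a distribution and generates samples by reversing the noising process [24]. An important use is to share synthetic data when the real records are confidential. The samples must then be accurate, protect each individual, and support valid statistical conclusions.

These properties depend on the training algorithm, because the exact minimizer of the empirical denoising objective reproduces the training set. Han, Razaviyayn and Xu [13] initiated an algorithm-dependent analysis by comparing early-stopped GD on a wide ReLU network with kernel regression. Their motivating application is synthetic financial data under privacy constraints, which they evaluate through marginal and pairwise statistics. Their theory, however, concerns only the score error. We ask what such a model reveals about a single record, and whether its output can replace the real data.

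**Our Work and Contributions.** We prove three results.

1. *Privacy with no modification* (Theorem 3.9). After $J$ steps of GD, changing one record changes the law of $k$ samples by $O(\alpha k dJ^3\log N/N^2)$ in Rényi divergence of order $\alpha$. This holds for every data set, without gradient clipping or added training noise.

2. *The optimal sample budget* (Theorems 3.10, 3.12 and 3.13). With one randomized check before release, the algorithm is $(\varepsilon,\delta)$-private and, for $k\ge N\varepsilon$, has total variation error
$$\tilde O\Big(N^{-\beta/(2\beta+d)}+\big(k/(N\varepsilon)^2\big)^{\beta/d}\Big).$$
In particular, more than $N^{3/2}$ samples can be released at no cost in the rate. In an explicit range of $k$, no private mechanism is more accurate, up to logarithms. Beyond about $N^{2-d/(2\beta+d)}$ samples, every minimax-accurate generator without secret training randomness exposes some record.

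3. *Efficient inference* (Theorem 3.11). Smooth averages under the generated law agree with the real sample averages up to $o_P(N^{-1/2})$. One can thus release $N^{5/4}$ samples with $\varepsilon=N^{-1/8}$ and lose nothing in asymptotic variance.

One estimate drives these results. Stopping after $J=q^{d+2}$ steps resolves frequencies up to $q$. The forward noise spreads out the gradient of each record, and Lemma 3.5 bounds its size at that resolution. Averaging $N$ such gradients gives estimation error $q^d/N$. Replacing one gives privacy loss $q^d/N^2$ per sample.

**Related Literature.** First, private diffusion models are usually trained with noisy gradients [7]. Gao, Hung, Wu and Yu [12] obtain nearly minimax private rates from splines and the exponential mechanism. The idea that sampling itself provides privacy is older [3, 23, 28]. Lin, Sekar and Fanti [19] prove such a guarantee for GANs with $\delta$ of order $k/N$, which is vacuous for $k\ge N$. Wei et al. [29] study discrete diffusions. Closest to us, Cheng, Kim and Park [6] use the noise of the reverse diffusion as the privacy mechanism for a clipped empirical denoiser that is not trained. They also discuss earlier ensembles of networks. To our knowledge, no earlier result proves privacy together with optimal accuracy for one ordinarily trained score network.

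Second, we use neural tangent kernel (NTK) arguments [8, 13, 16], the spectral analysis of early stopping [30], and the stability of gradient methods [14]. Farghly et al. [11] study an average-case stability of score matching, whereas privacy needs a bound for every neighbor. Minimax accuracy of diffusion models is known [21]. Theorem 3.7 is included because we need it for the same iterates whose stability we control. Our setting differs from [13] in using a torus, noise prediction and many noise draws per record. We also add a constant input coordinate. Without it the network is positively homogeneous, as in [13], and cannot approximate a general denoiser. We rely on none of the lemmas of [13].

Lastly, our check follows propose-test-release [9], and our lower bound adapts the tracing and score-attack methods [4, 10]. The private rate for an unlimited number of samples is known [12, 17]. Theorem 3.11 is in the spirit of plug-in efficiency [2]. Earlier limit theorems for diffusion models treat parametric models [31] or assume a consistent score [18].

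## 2 Preliminaries and Problem Statement

Let $d\ge2$ and $\mathbb T=\mathbb R/\mathbb Z$, identified with $[-\frac12,\frac12)$. A data set is $S=(x_1,\dots,x_N)\in(\mathbb T^d)^N$, with empirical measure $P_S$. We write $P\varphi=\int\varphi\,dP$, and $P$ denotes the law with density $p$. Sobolev norms are $\|f\|_{H^a}^2=\sum_n(1+|n|^2)^a|\hat f(n)|^2$.

**Forward Process.** Let $X_t=X_0+\mathcal B_t$ modulo 1, where $X_0\sim p$ and $\mathcal B$ is a Brownian motion. Its density is $p_t=p*\phi_t$, with $\phi_t$ the periodic heat kernel. The score is $s(x,t)=\nabla\log p_t(x)$.

**Time-reversed Process.** Set $T=\log N$. For a bounded drift $\hat s$, consider
$$dY_\tau=\hat s(Y_\tau,T-\tau)\,d\tau+d\mathcal B_\tau,\qquad 0\le\tau\le T.\tag{2.1}$$
If $\hat s=s$ and $Y_0\sim p_T$, then $Y_\tau\sim p_{T-\tau}$. The sampler uses a learned drift and a uniform $Y_0$.

**Score Matching.** We use the noise schedule $\sigma(u)=\tan\pi u$. A record $x$ produces the regression pair
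$$z=(x+\sigma(u)Z,\ u)\in\mathbb T^{d+1},\qquad y=-Z,\qquad u\sim{\rm Unif}(\mathbb T),\quad Z\sim\mathcal N(0,I_d).\tag{2.2}$$
Write $\mathbb E_x$ for expectation over this pair. If the record is drawn from $p$, then $z$ has density $h$ and regression function $f_*$, where
$$h(x,u)=p_{\sigma(u)^2}(x),\qquad f_*=\sigma(u)\nabla_xh/h.$$
The second formula follows from Gaussian integration by parts. Allowing both signs of $\sigma$ makes these functions periodic in $u$. A function $f:\mathbb T^{d+1}\to\mathbb R^d$ defines the drift
$$s_f(x,t)=\Pi\big(f(x,u_t)/\sqrt t\big),\qquad u_t=\pi^{-1}\arctan\sqrt t,$$
where $\Pi$ is the projection onto the ball of radius $2R$ and $R\ge2$ is a parameter.

**Neural Network-Based Parameterization.** Embed the input in a unit sphere by
$$\iota(z)=(d+2)^{-1/2}(1,\cos2\pi z_1,\sin2\pi z_1,\dots,\cos2\pi z_{d+1},\sin2\pi z_{d+1}),$$
and let
$$f_{\mathbf W}(z)=m^{-1/2}\sum_{r=1}^m a_r\,(w_r\cdot\iota(z))_+ .$$
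For $r\le m/2$, draw $w_r(0)\sim\mathcal N(0,I)$ and $a_r\sim{\rm Unif}\{\pm1\}^d$ independently. Set $w_{r+m/2}(0)=w_r(0)$ and $a_{r+m/2}=-a_r$, so that $f_{\mathbf W(0)}=0$. Only $\mathbf W$ is trained.

> **Algorithm 1: Training and release**
> 1. Initialize the network. For each record $x_i$, draw $M$ independent pairs $(z_{il},y_{il})$ from (2.2).
> 2. Run $J$ steps of GD with step size 1 on $\frac1{2NM}\sum_{i,l}|f_{\mathbf W}(z_{il})-y_{il}|^2$.
> 3. Let $\hat P_S$ be the law of $Y_T$ in (2.1), with uniform $Y_0$ and drift $s_f$ for $f=f_{\mathbf W(J)}$. Release $k$ independent samples from $\hat P_S$.

The *seed* consists of the initialization and the variables $(u_{il},Z_{il})$. It may be public. The trained weights and the sampler's randomness are not released.

**Neural Tangent Kernels.** The NTK is $\kappa I_d$, where
$$\kappa(z,z')=\varrho\,(\pi-\arccos\varrho)/(2\pi),\qquad\varrho=\iota(z)\cdot\iota(z').$$
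It is translation invariant. Let $\mathcal H$ be its reproducing kernel Hilbert space of $\mathbb R^d$-valued functions, with inner product $\langle\cdot,\cdot\rangle$. Since $\kappa(z,z)=1/2$, we have $\|f\|_\infty\le\|f\|_{\mathcal H}$. Define $\Sigma_x$, $b_x$ and $\xi_x$ by
$$\langle\Sigma_xg,f\rangle=\mathbb E_x[g(z)\cdot f(z)],\qquad\langle b_x,f\rangle=\mathbb E_x[y\cdot f(z)],\qquad\xi_x(g)=b_x-\Sigma_xg .$$
A subscript $S$ or $p$ denotes the average over $x\sim P_S$ or $x\sim p$. Note that $0\preceq\Sigma_x\preceq I$.

**Differential Privacy.** Two data sets are *neighbors* if they differ in one record. A mechanism with output law $\mathcal A(S)$ is $(\varepsilon,\delta)$-private if
$$\mathcal A(S)(E)\le e^\varepsilon\mathcal A(S')(E)+\delta$$
for all neighbors $S,S'$ and events $E$. The Rényi divergence $D_\alpha$ is additive over products and decreases under processing. By [20, Proposition 3], $D_\alpha(Q\|Q')\le\varepsilon'$ implies
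$$Q(E)\le\exp\Big(\varepsilon'+\frac{\log(1/\delta)}{\alpha-1}\Big)Q'(E)+\delta .\tag{2.3}$$

## 3 Main Results

The following assumption is used for accuracy. No privacy statement assumes anything about the data.

**Assumption 3.1.** The records are i.i.d. from a density in the class
$$\mathcal P=\{p\in C^1:\ \|p\|_{H^\beta}\le R,\ \ R^{-1}\le p\le R,\ \ |\nabla\log p|\le R\},\qquad\beta>d/2 .$$

The two pointwise conditions pass to $p_t$ by convolution, so $s=s_{f_*}$.

Constants $c,C$ depend only on $d,\beta,R$, and $N$ exceeds such a constant. We parameterize the stopping time by an integer $q\ge4$:
$$J=q^{d+2},\qquad B=q^d\le\sqrt N/\log^2N .$$
In particular $J\le N$. A *cell* is one of the $B$ grid cubes of side $1/q$ in $\mathbb T^d$.

We compare the network with the empirical and population kernel iterates, both started at zero:
$$f^S_{j+1}=f_j^S+b_S-\Sigma_Sf_j^S,\qquad\bar f_{j+1}=\bar f_j+b_p-\Sigma_p\bar f_j .$$
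Write $b_S=\mathcal S^*y$ and $\Sigma_S=\mathcal S^*\mathcal S$, where $\mathcal S$ maps $\mathcal H$ into $L^2$ of the law of $(z,y)$. Since $\mathbb E|y|^2=d$, spectral calculus gives
$$\|f_j^S\|_{\mathcal H}\le\sqrt d\sup_{0<x\le1}\frac{1-(1-x)^j}{\sqrt x}\le\sqrt{dj}.\tag{3.1}$$

We use three further norms:
$$\|f\|_q^2=\|f\|_{L^2}^2+J^{-1}\|f\|_{\mathcal H}^2,\qquad\|\zeta\|_{q*}=\sup_{\|f\|_q\le1}\langle\zeta,f\rangle,\qquad[f]=\sup_u\|f(\cdot,u)\|_{L^2(\mathbb T^d)} .$$

**Lemma 3.2.** *The Fourier coefficients of $\kappa$ satisfy $\hat\kappa(n)\asymp(1+|n|)^{-(d+2)}$. Consequently $\|f\|_q^2\asymp\sum_n(1+(|n|/q)^{d+2})|\hat f(n)|^2$, and*
$$\|f\|_\infty\le Cq^{(d+1)/2}\|f\|_q,\qquad[f]^2\le C\|f\|_{L^2}\|f\|_{H^1}\le Cq\|f\|_q^2 .\tag{3.2}$$

The proof is in Appendix A.

To pass from functions to drifts, note that $|s_f-s_{f'}|\le\min\{4R,|f-f'|/\sqrt t\}$. Splitting the integral at $t=N^{-2}$ gives
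$$\int_0^T\|s_f-s_{f'}\|_{L^2}^2\,dt\le16R^2N^{-2}+3[f-f']^2\log N .\tag{3.3}$$
The same bound holds with supremum norms on both sides.

### 3.1 Coupling

Privacy requires a coupling that holds for all data sets at once, including those with repeated records. We therefore avoid any assumption on the eigenvalues of the Gram matrix.

**Theorem 3.3 (Uniform Coupling).** *Let $\gamma\in(0,1)$, $m\ge CN^2J^6/\gamma^2$ and $M\ge CN^2J^3/\gamma^2$. With probability at least $1-\gamma$ over the seed,*
$$\|f^S_{\mathbf W(j)}-f_j^S\|_\infty\le1/N\qquad\text{for all data sets }S\text{ and all }j\le J .$$

The proof is in Appendix B. **From now on we fix a seed with this property.** Drawing the seed at random adds $\gamma$ to $\delta$ and to each failure probability.

### 3.2 Approximation

**Theorem 3.4 (Population Path).** *There is a constant $A\ge3$ such that, for all $p\in\mathcal P$ and $j\ge0$,*
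$$\|\bar f_j\|_\infty\le A-2,\qquad\|\bar f_j-f_*\|_\infty\le C(1+j)^{-c}.$$
*Moreover,*
$$\|\bar f_J-f_*\|_{L^2}\le Cq^{-\beta-1/2},\qquad[\bar f_J-f_*]\le Cq^{-\beta}.$$

The proof, in Appendix C, shows that $f_*$ has half a derivative more than $p$.

### 3.3 Stability and Generalization

The next lemma bounds the gradient of one record. A single noisy pair can have dual norm of order $q^{(d+1)/2}$. Averaging over the forward noise gains a factor $q$, and this gain makes our bounds sharp.

**Lemma 3.5 (Influence of a Record).** *For every $x\in\mathbb T^d$ and $g,f\in\mathcal H$,*
$$\|\xi_x(g)\|_{q*}\le C(1+\|g\|_\infty)\,q^{(d-1)/2},\qquad\langle\Sigma_xf,f\rangle\le CB\|f\|_q^2 .$$

*Proof.* Split $\langle\xi_x(g),f\rangle=\mathbb E_x[(y-g(z))\cdot f(z)]$ according to $u$. By (3.2), the part $|u|\le1/q$ is at most
$$\frac2q(\sqrt d+\|g\|_\infty)\|f\|_\infty\le C(1+\|g\|_\infty)q^{(d-1)/2}\|f\|_q .$$
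For the remainder, use $\phi_{\sigma(u)^2}\le C|u|^{-d}$. Cauchy–Schwarz, first in $Z$ and then in $u$, bounds it by
$$C(1+\|g\|_\infty)\int_{|u|>1/q}|u|^{-d/2}\|f(\cdot,u)\|_{L^2}\,du\le C(1+\|g\|_\infty)q^{(d-1)/2}\|f\|_{L^2},$$
where we used $d\ge2$. The same split gives $\langle\Sigma_xf,f\rangle\le\frac2q\|f\|_\infty^2+Cq^d\|f\|_{L^2}^2$, which proves the second claim. ∎

Call $S$ *covering* if $P_S(Q)\ge1/(16RB)$ for every cell $Q$.

**Lemma 3.6 (Propagation).** *Suppose that $S$ is covering, $e_0=0$, and $e_{j+1}=(I-\Sigma_S)e_j+\zeta_j$ in $\mathcal H$. Then*
$$\max_{j\le J}\|e_j\|_q\le C\log N\,\max_{j<J}\|\zeta_j\|_{q*}.$$

*Proof.* Put $\Gamma=\Sigma_S+J^{-1}I$. We first show that
$$\|f\|_q^2\le C\langle\Gamma f,f\rangle .\tag{3.4}$$
Extend $P_S$ periodically to $\mathbb R^d$. If $|\sigma|\ge1/q$ and $x',x''$ lie in the same cell, then
$$e^{-|x-x'|^2/2\sigma^2}\ge e^{-d}e^{-|x-x''|^2/\sigma^2}.$$
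Averaging over $x''$ and summing over cells gives $P_S*\phi_{\sigma^2}\ge c$. Hence $\int_{|u|\ge1/q}|f|^2\le C\langle\Sigma_Sf,f\rangle$.

For the remaining strip, compare $f(x,u)$ with $f(x,u+2/q)$ to obtain
$$\int_{|u|<1/q}|f|^2\le2\int_{|u|\ge1/q}|f|^2+8q^{-2}\|\partial_uf\|_{L^2}^2 .$$
By Lemma 3.2, the last term is at most $\frac12\|f\|_{L^2}^2+CJ^{-1}\|f\|_{\mathcal H}^2$. Absorbing the first of these terms proves (3.4).

By duality, (3.4) gives $\|\Gamma^{-1/2}\zeta\|_{\mathcal H}\le C\|\zeta\|_{q*}$. Finally,
$$\Gamma^{1/2}e_j=\sum_{i<j}\Gamma(I-\Sigma_S)^{j-1-i}\,\Gamma^{-1/2}\zeta_i ,$$
and $\|\Gamma(I-\Sigma_S)^l\|\le2/(l+1)$ for $l<J$. Summing and applying (3.4) completes the proof. ∎

**Theorem 3.7 (Generalization).** *Under Assumption 3.1, the following hold on an event $\mathcal E$ of probability at least $1-N^{-3}$. Every cell has $P_S(Q)\ge1/(2RB)$, the network satisfies $\max_{j\le J}\|f_{\mathbf W(j)}\|_\infty\le A$, and*
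$${\rm KL}(P\|\hat P_S)\le C\log^4N\,\big(q^{-2\beta}+B/N\big).$$

*Proof.* By Chernoff's inequality, the cell bound fails with probability at most $Be^{-N/(8RB)}$.

The differences $e_j=f_j^S-\bar f_j$ satisfy
$$e_{j+1}=(I-\Sigma_S)e_j+\zeta_j,\qquad\zeta_j=\int\xi_x(\bar f_j)\,d(P_S-P)(x).\tag{3.5}$$
For i.i.d. Hilbert-valued variables of norm at most $K$, the sample mean deviates from the mean by more than $t$ with probability at most $2e^{-Nt^2/8K^2}$ [22]. The norm $\|\cdot\|_{q*}$ is Hilbertian. Lemma 3.5, Theorem 3.4 and a union bound thus give
$$\max_{j<J}\|\zeta_j\|_{q*}\le Cq^{(d-1)/2}\sqrt{\log N/N}$$
with probability at least $1-N^{-4}$. On the intersection $\mathcal E$ of the two events, Lemma 3.6 yields
$$\max_{j\le J}\|e_j\|_q\le Cq^{(d-1)/2}N^{-1/2}\log^{3/2}N .\tag{3.6}$$
By (3.2), $\|e_j\|_\infty\le CBN^{-1/2}\log^{3/2}N\le1$. Theorems 3.3 and 3.4 now give the bound by $A$, as well as
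$$[f_{\mathbf W(J)}-f_*]^2\le C\big(q^{-2\beta}+B\log^3N/N\big).\tag{3.7}$$

Let $\hat s$ be the learned drift. Girsanov's theorem, applied as in [5], gives
$${\rm KL}(P\|\hat P_S)\le{\rm KL}(p_T\|1)+\frac12\int_0^T\!\!\int|\hat s-s|^2p_t\,dx\,dt .$$
The first term is at most $\|p_T-1\|_{L^2}^2\le R^2e^{-4\pi^2T}$. The second is bounded by (3.3), (3.7) and $p_t\le R$. ∎

### 3.4 Privacy

We first convert stability of the drift into a Rényi bound for the samples.

**Lemma 3.8.** *Let $Q,Q'$ be the path laws of (2.1) with uniform initialization and drifts $s_1,s_2$ bounded by $2R$. Suppose that*
$$\int_0^T\|s_1-s_2\|_\infty^2dt\le V_\infty,\qquad\int_0^T\|s_1-s_2\|_{L^2}^2dt\le V_2 .$$
*Then $D_\alpha(Q\|Q')\le\alpha V_\infty/2$ for all $\alpha>1$. If $\alpha^2V_\infty\le1$, then also $D_\alpha(Q\|Q')\le C\alpha V_2$.*

*Proof.* Let $V\le V_\infty$ be the integral of $|s_1-s_2|^2$ along the path. Let $Q_\alpha$ be the path law with drift $s_2+\alpha(s_1-s_2)$. Girsanov's theorem gives
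$$e^{(\alpha-1)D_\alpha(Q\|Q')}=\mathbb E_{Q_\alpha}e^{\alpha(\alpha-1)V/2},\qquad{\rm KL}(Q_\alpha\|Q')=\frac{\alpha^2}2\mathbb E_{Q_\alpha}V .$$
The first claim follows.

Now assume $\alpha^2V_\infty\le1$. The Donsker–Varadhan inequality and the bound $e^x\le1+2x$ on $[0,1]$ give
$$\frac{\mathbb E_{Q_\alpha}V}{V_\infty}\le{\rm KL}(Q_\alpha\|Q')+\log\mathbb E_{Q'}e^{V/V_\infty}\le\frac{\mathbb E_{Q_\alpha}V}{2V_\infty}+\frac{2\,\mathbb E_{Q'}V}{V_\infty}.$$
Thus $\mathbb E_{Q_\alpha}V\le4\mathbb E_{Q'}V$. Using $e^x\le1+2x$ again, we obtain $D_\alpha\le\alpha\mathbb E_{Q_\alpha}V\le4\alpha\mathbb E_{Q'}V$.

For a measurable drift bounded by $2R$, the transition density on $\mathbb R^d$ over a time $t\le1$ is at most $Ct^{-d/2}e^{-|x-x'|^2/Ct}$ [1]. Apply this from time 0 when $\tau\le1$, and from time $\tau-1$ otherwise. It follows that all marginal densities of $Q'$ on the torus are at most $C$. Hence $\mathbb E_{Q'}V\le CV_2$. ∎

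Suppose that $S'$ is obtained from $S$ by replacing $x$ with $x'$. Then $e_j=f_j^{S'}-f_j^S$ satisfies
$$e_{j+1}=(I-\Sigma_{S'})e_j+\frac1N\big(\xi_{x'}(f_j^S)-\xi_x(f_j^S)\big).\tag{3.8}$$

**Theorem 3.9 (Privacy of the Unmodified Algorithm).** *For all neighbors $S,S'$, all $k\ge1$ and all $\alpha>1$,*
$$D_\alpha\big(\hat P_S^{\otimes k}\,\big\|\,\hat P_{S'}^{\otimes k}\big)\le\alpha k\,\frac{8R^2+54\,dJ^3\log N}{N^2}.$$

*Proof.* By (3.1), $\|\xi_x(f_j^S)\|_{\mathcal H}\le\sqrt d(1+\sqrt j)$. Since $I-\Sigma_{S'}$ is a contraction, (3.8) gives $\|e_J\|_{\mathcal H}\le4\sqrt dJ^{3/2}/N$. By Theorem 3.3, the two networks differ by at most $6\sqrt dJ^{3/2}/N$ everywhere. Apply the supremum version of (3.3) and the first claim of Lemma 3.8. ∎

Take $q\asymp N^{1/(2\beta+d)}$, which gives the minimax rate up to logarithms in Theorem 3.7. If $\beta>d+3$, then $J^3\le N^{1-c}$. Algorithm 1 can then release more than $N$ samples with $\varepsilon$ and $\delta$ both polynomially small.

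The proof above is wasteful for data that fill the space. We now test for this situation. Define
$$G(S)=\max\Big\{\tfrac14,\ \min\Big\{2RB\min_QP_S(Q),\ \ 2-A^{-1}\max_{j\le J}\|f^S_{\mathbf W(j)}\|_\infty\Big\}\Big\},$$
and let $\Delta_G=C_1B\log N/N$ for a sufficiently large constant $C_1$.

> **Algorithm 2: Checked release**
> Train as in Algorithm 1, and draw one Laplace variable $\lambda$ of scale $2\Delta_G/\varepsilon$. If $G(S)+\lambda>1/2$, release $k$ samples from $\hat P_S$. Otherwise release $k$ uniform points.

The check changes neither the network nor its samples. It only decides whether they are released.

**Theorem 3.10 (Sharp Privacy Bound).** *Let $0<\varepsilon\le1$, $0<\delta<1$ and $\Lambda=\log(N/\delta)$. There is a constant $c_*>0$ such that Algorithm 2 is $(\varepsilon,\delta)$-private whenever*
$$\max\{k,N\varepsilon\}\cdot B\le c_*N^2\varepsilon^2/\Lambda^4 .\tag{3.9}$$
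*In that case, on the event $\mathcal E$ of Theorem 3.7, the check passes with probability at least $1-\delta/N$.*

*Proof.* Let $S,S'$ be neighbors with $G(S)>1/4$. Then $\|f_j^S\|_\infty\le2A+1$ for all $j\le J$. Every cell has $P_{S'}(Q)\ge1/(8RB)-1/N$, so $S'$ is covering. Applying Lemmas 3.5 and 3.6 to (3.8) gives
$$\max_{j\le J}\|e_j\|_q\le Cq^{(d-1)/2}\log N/N .$$
By (3.2) and Theorem 3.3, for every $j\le J$,
$$\big[f^S_{\mathbf W(j)}-f^{S'}_{\mathbf W(j)}\big]\le\frac{C\sqrt B\log N}N,\qquad\big\|f^S_{\mathbf W(j)}-f^{S'}_{\mathbf W(j)}\big\|_\infty\le\frac{CB\log N}N .\tag{3.10}$$

*The check is private.* The second bound in (3.10) shows that $|G(S)-G(S')|\le\Delta_G$ whenever either value exceeds $1/4$. Otherwise both values equal $1/4$. The Laplace check is therefore $(\varepsilon/2,0)$-private.

Condition (3.9) implies $B\le c_*N\varepsilon/\Lambda^4$. For small $c_*$, the Laplace scale is then at most $1/(4\Lambda)$. So the check passes with probability at most $\delta/N$ when $G=1/4$. It fails with probability at most $\delta/N$ when $G\ge1$, which holds on $\mathcal E$.

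*The samples are private.* Suppose that one of $G(S),G(S')$ exceeds $1/4$. By (3.3) and (3.10), Lemma 3.8 applies with
$$V_2=CB\log^3N/N^2,\qquad V_\infty=CB^2\log^3N/N^2 .$$
Take $\alpha=1+4\Lambda/\varepsilon$. For small $c_*$, condition (3.9) gives $\alpha^2V_\infty\le1$ and $Ck\alpha V_2\le\varepsilon/4$. By (2.3),
$$\hat P_S^{\otimes k}(E)\le e^{\varepsilon/2}\hat P_{S'}^{\otimes k}(E)+\delta,$$
and the same holds with $S,S'$ exchanged. Combining this with the privacy of the check proves the $(\varepsilon,\delta)$ inequality for this pair.

If both values equal $1/4$, both runs release uniform points except with probability at most $\delta$. Their output laws are then within $\delta$ in total variation. ∎

### 3.5 Inference from Synthetic Data

The generated law converges at a nonparametric rate, but its smooth averages converge at the parametric rate.

**Theorem 3.11 (Efficiency).** *Suppose that Assumption 3.1 holds with $\beta>d-1/2$. Let $q=\lfloor N^\nu\rfloor$ with $\frac1{2\beta+1}<\nu<\frac1{2d}$. For every fixed $p\in\mathcal P$ and $\varphi\in C^1(\mathbb T^d)$,*
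$$\hat P_S\varphi=P_S\varphi+o_P(N^{-1/2}).$$
*In particular, take $k=\lceil N^{5/4}\rceil$, $\varepsilon=N^{-1/8}$ and $\delta=N^{-a}$ for any fixed $a>0$. For large $N$, Algorithm 2 is $(\varepsilon,\delta)$-private, and its output $Y^{(1)},\dots,Y^{(k)}$ satisfies*
$$\sqrt N\Big(\frac1k\sum_{l=1}^k\varphi(Y^{(l)})-P\varphi\Big)\ \Longrightarrow\ \mathcal N\big(0,{\rm Var}_P\,\varphi\big).$$

This is also the limit law of the real sample mean. One release serves every $\varphi$, and the usual confidence intervals are valid with $N$ as the sample size. The proof is in Appendix D.

### 3.6 The Optimal Trade-off

A *generator* maps $S$ to a possibly random law $\hat P$ and releases $k$ conditionally independent samples from it. This includes Algorithm 2 and models trained with noisy gradients. Its *risk* is $\sup_{p\in\mathcal P}\mathbb E\,{\rm TV}(\hat P,P)$.

**Theorem 3.12 (Lower Bounds).**

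*(a) If $1/N\le\varepsilon\le1$ and $\delta\le c/N$, every $(\varepsilon,\delta)$-private generator has risk at least*
$$c\,N^{-\frac\beta{2\beta+d}}+c\min\Big\{\Big(\frac k{N^2\varepsilon^2}\Big)^{\beta/d},\ (N\varepsilon)^{-\frac\beta{\beta+d}}\Big\}.$$

*(b) Let $S\mapsto\hat P_S$ be any deterministic map with risk at most $r$, where $N^{-\beta/(2\beta+d)}\le r\le c$. Let $\mathcal G$ be a set of data sets with probability at least $1-N^{-3}$ under every $p\in\mathcal P$. Then there are neighbors $S,S'\in\mathcal G$ with*
$${\rm TV}\big(\hat P_S^{\otimes k},\hat P_{S'}^{\otimes k}\big)\ge1-\exp\big(-c\,k\,r^{-d/\beta}/N^2\big).$$

The proof is in Appendix E. We can now state the main result.

**Theorem 3.13 (Optimal Private Generation by GD).** *Let $1/N\le\varepsilon\le1$, $0<\delta<1$ and $k\ge N\varepsilon$. Run Algorithm 2 with*
$$q=\Big\lfloor\min\Big\{N^{\frac1{2\beta+d}},\ \Big(\frac{c_*N^2\varepsilon^2}{k\Lambda^4}\Big)^{1/d}\Big\}\Big\rfloor,$$
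*releasing uniform points if $q<4$. This generator is $(\varepsilon,\delta)$-private and has risk at most*
$$C\log^2N\,\Big(N^{-\frac\beta{2\beta+d}}+\Big(\frac{k\Lambda^4}{N^2\varepsilon^2}\Big)^{\beta/d}\Big).$$
*If $\delta\le c/N$ and $\log(1/\delta)=O(\log N)$, this is optimal among all private generators, up to logarithmic factors, whenever*
$$k\le\max\Big\{\varepsilon^2N^{2-\frac d{2\beta+d}},\ (N\varepsilon)^{2-\frac d{\beta+d}}\Big\}.\tag{3.11}$$

*Proof.* If $q<4$, the risk bound is trivial. Otherwise $B\le N^{d/(2\beta+d)}\le\sqrt N/\log^2N$ and (3.9) holds, so Theorem 3.10 gives privacy.

Outside an event of probability at most $2/N$, the event $\mathcal E$ occurs and the check passes. Theorem 3.7 and Pinsker's inequality then bound the error by $C\log^2N\,(q^{-\beta}+\sqrt{B/N})$, which gives the stated risk.

Under (3.11), the quantity $(k/N^2\varepsilon^2)^{\beta/d}$ is at most the larger of $N^{-\beta/(2\beta+d)}$ and $(N\varepsilon)^{-\beta/(\beta+d)}$. The bound therefore matches Theorem 3.12(a). ∎

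Theorem 3.12(b), with $\mathcal G=\{G\ge1\}$, shows that the budget cannot be extended. For the model with $q\asymp N^{1/(2\beta+d)}$, the threshold is $k=N^{2-d/(2\beta+d)}$ up to logarithms. Below it, the release is private with $\varepsilon\to0$. Above it, two neighboring data sets that pass the check can be distinguished with probability tending to one.

## 4 Conclusion and Discussions

The stopping time of GD determines both the accuracy of a diffusion model and the number of samples it can safely release. In our setting the resulting trade-off is optimal, and a private synthetic data set can match the real data in first-order statistical precision.

The results have limits. They concern the kernel regime, polynomially large width and number of noise draws, and a continuous-time sampler. The accuracy results need a positive density on a torus with $\beta>d/2$, and their constants depend on $d$. The sharp privacy bound uses the randomized check, and only Theorem 3.9 applies without it. No guarantee covers release of the weights. Beyond the range (3.11), noisy training can be more accurate. It remains open whether comparable budgets hold for networks that learn features, for adaptive optimizers, or for data on manifolds.

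# Appendix

## A Proof of Lemma 3.2

Let $D=d+1$. The Taylor series of $\arcsin$ gives
$$\kappa=\frac\varrho4+\sum_{l\ge1}c_l\varrho^{2l},\qquad c_l\asymp l^{-3/2},\qquad\varrho=\frac{1+\sum_{i=1}^D\cos2\pi(z_i-z_i')}{D+1}.$$
Here $\varrho$ is the characteristic function of one step of a lazy simple random walk $(\mathcal R_j)$ on $\mathbb Z^D$. The $n$-th Fourier coefficient of $\varrho^j$ is therefore $\mathbb P(\mathcal R_j=n)$.

By the Gaussian bounds in [15], this probability is at most $Cj^{-D/2}e^{-|n|^2/Cj}$. It is at least $cj^{-D/2}$ when $j\ge C(1+|n|^2)$. Summing against $c_l$ gives $\hat\kappa(n)\asymp(1+|n|)^{-D-1}$. The norm equivalence follows because $\|f\|_{\mathcal H}^2=\sum_n|\hat f(n)|^2/\hat\kappa(n)$.

The first bound in (3.2) follows from Cauchy–Schwarz and
$$\sum_{n\in\mathbb Z^{d+1}}\big(1+(|n|/q)^{d+2}\big)^{-1}\le Cq^{d+1}.$$
For the second, the fundamental theorem of calculus in $u$ gives $[f]^2\le\|f\|_{L^2}^2+2\|f\|_{L^2}\|\partial_uf\|_{L^2}$. The norm equivalence gives $\|f\|_{H^1}\le Cq\|f\|_q$. ∎

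## B Proof of Theorem 3.3

**Finitely many draws.** Define $\Sigma^M_{i,x}$ and $b^M_{i,x}$ like $\Sigma_x$ and $b_x$, with $\mathbb E_x$ replaced by the average over the $M$ draws of position $i$. Translations act unitarily on $\mathcal H$, so
$$\eta_i=\|\Sigma^M_{i,x}-\Sigma_x\|+\|b^M_{i,x}-b_x\|_{\mathcal H}$$
does not depend on $x$. Second moments in the Hilbert–Schmidt and $\mathcal H$ norms give $\mathbb E\eta_i\le C/\sqrt M$. By Markov's and Chebyshev's inequalities, with probability at least $1-\gamma/2$,
$$\frac1N\sum_i\eta_i\le\frac C{\gamma\sqrt M},\qquad\frac1{NM}\sum_{i,l}|Z_{il}|^2\le2d .$$

Let $g_j$ be kernel GD on the $NM$ training pairs, with averaged operators $\Sigma_S^M$ and $b_S^M$. Then
$$g_{j+1}-f_{j+1}^S=(I-\Sigma_S^M)(g_j-f_j^S)+(b_S^M-b_S)-(\Sigma_S^M-\Sigma_S)f_j^S .$$
By (3.1), $\|g_j-f_j^S\|_\infty\le CJ^{3/2}/(\gamma\sqrt M)\le1/(2N)$ for all $S$ and $j\le J$.

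**Finite width.** Intersections of two half-spaces form a VC class. The expected uniform deviation over such a class, from $m/2$ independent neurons, is $O(m^{-1/2})$ [27, Section 2.14]. Hence, with probability at least $1-\gamma/2$, the following hold with $\eta=C/(\gamma\sqrt m)$ for all $z,z'$ and $\rho>0$:
$$\Big\|\frac{\iota(z)\cdot\iota(z')}m\sum_ra_ra_r^\top\mathbb 1\{w_r(0)\cdot\iota(z)\ge0,\ w_r(0)\cdot\iota(z')\ge0\}-\kappa(z,z')I\Big\|\le\eta,$$
$$\frac1m\#\{r:|w_r(0)\cdot\iota(z)|\le\rho\}\le\rho+\eta .$$

Fix $S$, let $\mu$ be the empirical law of the training pairs, and put $E_i=f_{\mathbf W(i)}-g_i$. Suppose inductively that $\|E_i\|_\infty\le1$ for all $i\le j$, where $j<J$.

The residual of kernel GD does not increase, so $\|f_{\mathbf W(i)}-y\|_{L^2(\mu)}\le1+\sqrt{2d}$. Each neuron thus moves by at most $C/\sqrt m$ per step. Through step $j+1$, it stays within $\rho=CJ/\sqrt m$ of its initialization.

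Write each increment of a ReLU as a secant slope in $[0,1]$ times the increment of its argument. This gives
$$f_{\mathbf W(i+1)}(z)-f_{\mathbf W(i)}(z)=-\int K_i(z,z')\big(f_{\mathbf W(i)}(z')-y'\big)\,d\mu(z',y').$$
The kernel $K_i$ is the empirical kernel above, with its indicators replaced by a secant slope and a current indicator. These agree with the initial indicators unless $|w_r(0)\cdot\iota(z)|\le\rho$ or $|w_r(0)\cdot\iota(z')|\le\rho$. Therefore $\|K_i-\kappa I\|\le C(\rho+\eta)$ uniformly, and
$$E_{i+1}=E_i-\int\kappa(\cdot,z')E_i(z')\,d\mu+r_i,\qquad\|r_i\|_\infty\le C(\rho+\eta).$$

The linear part is a contraction in $L^2(\mu)$, so $\|E_i\|_{L^2(\mu)}\le CJ(\rho+\eta)$. Substituting this into the same recursion and taking supremum norms gives
$$\|E_{j+1}\|_\infty\le CJ^2(\rho+\eta)\le1/(2N).$$
This closes the induction. Neither event depends on $S$. ∎

## C Proof of Theorem 3.4

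Set $\bar\beta=\beta+1/2>(d+1)/2$. We use the following standard facts [25]. The space $H^{\bar\beta}(\mathbb T^{d+1})$ is an algebra embedded in $L^\infty$. Taking reciprocals is bounded on bounded sets of functions that are bounded below by a positive constant. By interpolation, elements of $H^{\bar\beta}$ are bounded multipliers on $H^a$ for $0\le a\le\bar\beta$.

**Regularity of the target.** For $n\ne0$, the $n$-th spatial Fourier coefficient of $h$, and of each component of $\sigma\nabla_xh$, is a bounded multiple of $\hat p(n)F(|n|\sigma(u))$. Here $F(v)$ is $e^{-2\pi^2v^2}$ or $ve^{-2\pi^2v^2}$. These profiles are smooth on $\mathbb T$, since they vanish to infinite order at $u=1/2$.

With $v=|n|\sigma(u)$, we have $\partial_u=\pi|n|(1+v^2/|n|^2)\partial_v$ and $du\le dv/(\pi|n|)$. Hence, for every integer $l\ge0$,
$$\|\partial_u^lF(|n|\sigma)\|_{L^2(\mathbb T)}^2\le C_l|n|^{2l-1}.$$
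Take $l\ge\bar\beta$. For temporal frequency $\omega$,
$$(1+|n|^2+\omega^2)^{\bar\beta}\le C|n|^{2\bar\beta}\big(1+(\omega/|n|)^{2l}\big).$$
Summing over $\omega$ and $n$ gives $\|h\|_{H^{\bar\beta}}+\|\sigma\nabla_xh\|_{H^{\bar\beta}}\le C\|p\|_{H^\beta}$. It follows that $1/h$ and $f_*$ are bounded in $H^{\bar\beta}$.

**Spectral decay.** Let $Lg=\kappa*(hg)$. This operator is self-adjoint, positive and injective on $L^2(h)$, with norm at most 1. It agrees with $\Sigma_p$ on $\mathcal H$, and $b_p=Lf_*$. Thus
$$\bar f_j-f_*=-(I-L)^jf_* .$$
We claim that
$$\|L^{-a/(d+2)}g\|_{L^2(h)}\asymp\|g\|_{H^a},\qquad0\le a\le\bar\beta .$$
By Lemma 3.2, convolution with $\kappa$ is an isomorphism from $H^a$ to $H^{a+d+2}$. Since $h\asymp1$, the equivalence holds for $a=0$ and $a=d+2$. It holds between them by interpolation, because the domains of fractional powers of a positive self-adjoint operator form an interpolation scale. For larger $a\le\bar\beta$, apply the case $a-(d+2)$ to $L^{-1}g=h^{-1}(\kappa*)^{-1}g$, and use that $h$ and $1/h$ are multipliers.

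Since $x^r(1-x)^j\le C_r(1+j)^{-r}$ on $[0,1]$, we conclude that
$$\|\bar f_j-f_*\|_{H^a}\le C(1+j)^{-(\bar\beta-a)/(d+2)},\qquad0\le a\le\bar\beta .$$
Choosing $a\in(\frac{d+1}2,\bar\beta)$ gives the supremum bounds. Choosing $a=0$ and $a=1$, and using the trace inequality in (3.2), gives the other two. ∎

## D Proof of Theorem 3.11

Constants may now depend on $\varphi$. We work on $\mathcal E$, and $\langle\cdot,\cdot\rangle_h$ denotes the inner product of $L^2(h)$.

Let $v_t=((\varphi p)*\phi_t)/p_t$. Then $\|\nabla v_t\|_\infty\le Ce^{-t}$ and
$$\partial_tv_t=\tfrac12\Delta v_t+s\cdot\nabla v_t .\tag{D.1}$$
Moreover, $v_t$ tends uniformly to $\varphi$ as $t\to0$ and to $P\varphi$ as $t\to\infty$.

**Step 1: Linearizing the sampler.** Starting the sampler from $p_T$ changes $\hat P_S\varphi$ by $O(1/N)$. After this change, its density with respect to the true reverse path law is $\mathcal Z=e^{\mathcal M-V/2}$, where
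$$\mathcal M=\int(\hat s-s)\cdot d\mathcal B,\qquad V=\int|\hat s-s|^2d\tau .$$
We have $\mathcal Z-1-\mathcal M=(\mathcal Z-1-\log\mathcal Z)-V/2$. The first term is nonnegative with mean $\mathbb EV/2$. Therefore $\mathbb E|\mathcal Z-1-\mathcal M|\le\mathbb EV$, which is $o(N^{-1/2})$ by (3.3), (3.7) and the choice of $\nu$.

By (D.1), $v_{T-\tau}(Y_\tau)$ is a martingale under the true reverse law. Itô's isometry then gives
$$\hat P_S\varphi-P\varphi=\int_0^T\!\!\int\nabla v_t\cdot(\hat s-s)\,p_t\,dx\,dt+o(N^{-1/2}).$$

**Step 2: Removing the projection.** Let $\tilde e=f_{\mathbf W(J)}-f_*$. The projection is inactive where $|\tilde e|\le R\sqrt t$, so
$$\Big|\hat s-s-\frac{\tilde e}{\sqrt t}\Big|\le\min\Big\{\frac{|\tilde e|}{\sqrt t},\ \frac{|\tilde e|^2}{Rt}\Big\}.$$
Splitting at $t=N^{-2}$ bounds the integral of this error by $C(1/N+[\tilde e]^2\log N)=o(N^{-1/2})$.

Replacing the network by $f_J^S$, and $T$ by $\infty$, costs $O(1/N)$. Changing variables from $t$ to $u$ gives
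$$\hat P_S\varphi-P\varphi=\langle f_J^S-f_*,g\rangle_h+o(N^{-1/2}),$$
where
$$g(x,u)=2\pi(1+\sigma(u)^2)\,\nabla v_{\sigma(u)^2}(x)\,\mathbb 1\{0<u<\tfrac12\}$$
is bounded. By Theorem 3.4, $|\langle\bar f_J-f_*,g\rangle_h|\le Cq^{-\beta-1/2}=o(N^{-1/2})$. It remains to analyze $e_J=f_J^S-\bar f_J$.

**Step 3: Linearizing the training.** Put $g_i=L(I-L)^ig\in\mathcal H$. Spectral calculus gives $\|g_i\|_{L^2(h)}\le C/(i+1)$. For $\zeta\in\mathcal H$, we have $\langle(I-L)^i\zeta,g\rangle_h=\langle\zeta,g_i\rangle$. Rewriting (3.5) around $\Sigma_p$ therefore yields
$$\langle e_J,g\rangle_h=\sum_{j<J}\langle\zeta_j,g_{J-1-j}\rangle-\sum_{j<J}\big\langle e_j,(\Sigma_S-\Sigma_p)g_{J-1-j}\big\rangle .\tag{D.2}$$

Cauchy–Schwarz and Lemma 3.5 give $\|\Sigma_xg_i\|_{q*}^2\le CB\langle\Sigma_xg_i,g_i\rangle$. Since $g_i$ is deterministic,
$$\mathbb E\|(\Sigma_S-\Sigma_p)g_i\|_{q*}^2\le\frac{CB}{N(i+1)^2}.$$
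Together with (3.6), this shows that the second sum in (D.2) is $O_P(B\log^{5/2}N/N)=o_P(N^{-1/2})$.

**Step 4: Identifying the influence function.** Let $I_x(f,g')=\mathbb E_x[(y-f(z))\cdot g'(z)]$. The first sum in (D.2) equals $(P_S-P)\Psi$, where
$$\Psi(x)=\sum_{j<J}I_x(\bar f_j,g_{J-1-j}).$$
Since $\sum_{i<J}g_i=g-(I-L)^Jg$, Cauchy–Schwarz and Theorem 3.4 give
$$\|\Psi-I_\cdot(f_*,g)\|_{L^2(p)}\le C\|(I-L)^Jg\|_{L^2(h)}+C\sum_{j<J}\frac{(1+j)^{-c}}{J-j}.$$
Both terms tend to zero, the first because $L$ is injective. So $\Psi$ may be replaced by $I_\cdot(f_*,g)$ at a cost of $o_P(N^{-1/2})$.

Finally, let $X_t=x+\mathcal B_t$. Gaussian integration by parts and (D.1) give
$$I_x(f_*,g)=-\int_0^\infty\mathbb E\big[(\Delta v_t+s\cdot\nabla v_t)(X_t)\big]dt=-\int_0^\infty\frac d{dt}\mathbb E\,v_t(X_t)\,dt=\varphi(x)-P\varphi .$$
This proves the expansion.

For the last assertion, $\nu d<1/2$ implies (3.9) for large $N$. The check passes with probability tending to one, and the sampling error is $O_P(k^{-1/2})=o_P(N^{-1/2})$. The central limit theorem for $P_S\varphi$ completes the proof. ∎

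## E Proof of Theorem 3.12

Fix a smooth $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $\int\psi^2=1$. For an integer $\ell\ge1$, divide $\mathbb T^d$ into $B_0=\ell^d$ cubes $Q$. Let $\psi_Q$ be the translate of $\psi(\ell\,\cdot)$ supported in $Q$. For small $c_0$, the densities
$$p_\theta=1+a\sum_Q\theta_Q\psi_Q,\qquad a=c_0\ell^{-\beta},\qquad\theta\in[-1,1]^{B_0},$$
belong to $\mathcal P$. Assouad's lemma on this family gives the classical bound $cN^{-\beta/(2\beta+d)}$ [26].

**Accuracy forces dependence on the records.** Draw $\theta$ uniformly, and draw the records $X_1,\dots,X_N$ from $p_\theta$. Let $\bar\psi_Q$ be the average of $\psi_Q$ over the released samples, and put $F_Q(\theta)=\mathbb E_\theta\bar\psi_Q$.

Suppose that the risk is at most $c_1a$, for a small constant $c_1$. The supports of the $\psi_Q$ are disjoint, so
$$\sum_Q\big|\hat P\psi_Q-a\theta_Q/B_0\big|\le C\,{\rm TV}(\hat P,P_\theta).\tag{E.1}$$
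Since $\mathbb E\theta_Q^2=1/3$, it follows that $\sum_Q\mathbb E[\theta_QF_Q]\ge a/6$.

Integration by parts gives $\mathbb E[\theta_QF_Q]=\frac12\mathbb E[(1-\theta_Q^2)\partial_{\theta_Q}F_Q]$. Differentiating the likelihood, we obtain
$$\frac13\le\sum_{i=1}^N\mathbb EU_i,\qquad U_i=\sum_Q(1-\theta_Q^2)\,\bar\psi_Q\,\frac{\psi_Q(X_i)}{p_\theta(X_i)}.\tag{E.2}$$

Let $S^{(i)}$ be $S$ with $X_i$ replaced by an independent copy. Define $U_i'$ like $U_i$, keeping $X_i$ in the formula but using samples generated from $S^{(i)}$. Given $\theta$, those samples are independent of $X_i$. Thus $\mathbb EU_i'=0$. Also $|U_i|,|U_i'|\le C$.

**Part (a).** By (E.1) and the conditional independence of the samples,
$$\mathbb E|U_i'|\le\frac C{B_0}\,\mathbb E\sum_Q|\bar\psi_Q|\le\frac C{B_0}\,\mathbb E\sum_Q\Big(|\hat P\psi_Q|+\sqrt{\hat P\psi_Q^2/k}\Big)\le\frac C{B_0}\Big(a+\sqrt{B_0/k}\Big).$$
Applying privacy to the positive and negative parts of $U_i$ gives $\mathbb EU_i\le C\varepsilon\,\mathbb E|U_i'|+C\delta$. For $\delta\le c/N$, (E.2) therefore implies
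$$1\le CN\varepsilon\big(\ell^{-\beta-d}+(k\ell^d)^{-1/2}\big).$$
This fails for
$$\ell=\Big\lceil C'\max\big\{(N\varepsilon)^{1/(\beta+d)},\ (N^2\varepsilon^2/k)^{1/d}\big\}\Big\rceil$$
with $C'$ large. For this $\ell$, the risk must exceed $c_0c_1\ell^{-\beta}$. Together with the classical bound, this proves (a).

**Part (b).** Choose $\ell=\lfloor(c_0c_1/r)^{1/\beta}\rfloor$. Then (E.2) holds, $B_0\asymp r^{-d/\beta}$, and $B_0\le N$.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $\rho$ be the supremum of $H^2(\hat P_S,\hat P_{S'})$ over neighbors in $\mathcal G$. Then $H_i=H(\hat P_S,\hat P_{S^{(i)}})$ satisfies
$$\mathbb EH_i^2\le\rho':=\rho+4N^{-3}.$$

Condition on $\theta$, $S$ and $S^{(i)}$. The mean of $U_i-U_i'$ is the integral, against $\hat P_S-\hat P_{S^{(i)}}$, of a bounded function supported in the cube $Q_i$ containing $X_i$. By Cauchy–Schwarz, it is at most
$$C\Big(H_i^2+H_i\sqrt{\hat P_{S^{(i)}}(Q_i)}\Big).$$
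The cube $Q_i$ is uniformly distributed and independent of $S^{(i)}$, so $\mathbb E\hat P_{S^{(i)}}(Q_i)=1/B_0$. Now (E.2) gives
$$1\le CN\big(\rho'+\sqrt{\rho'/B_0}\big).$$
Since $B_0\le N$, this implies $\rho\ge cB_0/N^2$ for large $N$.

Take neighbors in $\mathcal G$ with $H^2\ge\rho/2$. The general inequality
$${\rm TV}(P^{\otimes k},P'^{\otimes k})\ge1-\big(1-H^2(P,P')/2\big)^k$$
then proves (b). ∎
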